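# Characterizing the Learnability of Sublanguages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber defined twelve criteria for explanatory learning from a part of the target language. They characterized three of them for indexed families and left the others open. We characterize all twelve, and show that two of the four conditions in their characterization of **ResAllSubEx** are redundant. We also characterize behaviourally correct learning from infinite sublanguages, recently studied as identification from partial enumeration, both for algorithmic and for unrestricted learners. Finally, for each of these criteria we determine exactly which oracles make algorithmic learners as strong as unrestricted ones. For the twelve explanatory criteria there are three answers: all oracles, the high oracles, and the oracles that compute every hyperarithmetical set.

## 1 Introduction

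In Gold's paradigm of learning in the limit [Gol67], every element of the target language is sooner or later shown to the learner. Jain and Kinber [JK08] asked what can be learned when only a part $C$ of the target is ever shown. Their learner must converge to a grammar for a superset of $C$, and they considered three bounds on this superset:

(1) in the model **Sub**, it must lie in every language of the class that contains $C$;

(2) in the model **WSub**, it must lie in some language of the class, and languages of the class must still be identified exactly;

(3) in the model **MWSub**, it must lie in a language of the class that is minimal among those containing $C$.

Success may be required on all parts (**All**) or on the infinite ones (**Inf**), and the final conjecture may be required to belong to the class (**Res**). This gives twelve criteria of explanatory (**Ex**) learning. For indexed families, Theorem 19 of [JK08] characterizes **ResAllSubEx**. Theorems 21 and 22 there reduce **ResAllWSubEx** and **ResInfWSubEx** to the existence of learners with a convergence property. Characterizing the other nine criteria is posed as an open problem.

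In this paper we solve that problem. We show that a family is in **AllSubEx** iff it satisfies a chain condition and the intersections of its members all belong to one indexed family. It is in **ResAllSubEx** iff it satisfies the chain condition and is closed under intersections, so both algorithmic conditions of [JK08, Theorem 19] can be deleted (Theorem 7). The two **AllMWSub** criteria are characterized by covers with enumerable tell-tales (Theorem 8). The other eight criteria are characterized by well-ordered lists of finite sets (Theorems 10 and 11).

We then consider the behaviourally correct criterion **InfSubBc**. For unrestricted learners the only obstruction is a certain binary tree of data, and for algorithmic learners we give an exact effective condition (Theorem 14). The simplest family containing such a tree consists of the set of all binary strings and, for each eventually zero binary sequence, the set of its prefixes.

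Lastly we measure the distance between the algorithmic and the unrestricted characterizations. For **ResAllSubEx** they coincide. For **AllSubEx** and the two **AllMWSub** criteria, exactly the high oracles close the gap (Theorem 18). For each of the other eight, an oracle closes the gap iff it computes every hyperarithmetical set. For **InfSubBc** the same holds with the oracle joined to the halting problem (Theorem 20). Ordinary behaviourally correct learning of indexed families, by contrast, needs no oracle at all [BCJ99].

The closest recent work is by Kleinberg and Wei [KW25]. Their identification from partial enumeration is **InfSubBc** for countable families, with no computability requirement. Their Theorem 1.10 states a criterion that imposes a topological form of Angluin's tell-tale condition on a separate space for each infinite sublanguage. We do not use that theorem. Our condition is a single forbidden configuration, and our results also cover algorithmic learners and syntactic convergence. Proposition 15 bears on how a criterion of their kind can be read.

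Several ideas used below are due to others. The chain condition is a local form of finite elasticity [Wri89, MSW91]. Conditions of this type were linked to learning least extensions by Kobayashi and Yokomori [KY95], and to learning ideals and closed sets in [SV01, dBKTY07]. Theorem 7(a) and (b) adapt this line of work. Sufficient conditions for learning minimal extensions go back to Mukouchi [Muk94]. The passage from always convergent learners to ordinals is from [AJS99], and the link with scattered families is from [LS06]. Our use of games follows the unfolding method of descriptive set theory (see [Kec77]). The role of high oracles in function learning was found by Adleman and Blum [AB91].

## 2 Notation and Preliminaries

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers, and finite objects are identified with their codes. $\varphi$ is an acceptable programming system with step-counting measure $\Phi$. $W_e$ is the r.e. set with grammar $e$, and $W_{e,t}$ is its finite part enumerated in $t$ steps. A set $X$ is *high* if $\emptyset''\le_T X'$.

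A *text* is an infinite sequence over $N\cup\{\#\}$. The *content* of a sequence is the set of numbers occurring in it, and a text for $C$ is a text with content $C$. $T[n]$ is the initial segment of $T$ of length $n$. A finite sequence $\sigma$ is *in* $C$ if $\mathrm{content}(\sigma)\subseteq C$.

A *learner* $\mathbf M$ is a total function from finite sequences to grammars. It may use an oracle, but its conjectures are always ordinary grammars. A sequence $\sigma$ in $C$ is *stabilizing* for $\mathbf M$ on $C$ if $\mathbf M(\tau)=\mathbf M(\sigma)$ for all extensions $\tau$ of $\sigma$ in $C$.

Throughout, $\mathcal L$ is an *indexed family* with indexing $(L_i)_{i\in N}$; that is, the relation $x\in L_i$ is recursive. A *sublanguage* is any subset of a member of $\mathcal L$. For a sublanguage $C$ let
$$\mathrm{cl}(C)=\bigcap\{L\in\mathcal L\mid C\subseteq L\}.$$
$\mathcal L^\cap$ is the class of intersections of nonempty subfamilies of $\mathcal L$.

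A finite set $E\subseteq L$ is a *tell-tale* for $L\in\mathcal L$ if no $K\in\mathcal L$ satisfies $E\subseteq K\subsetneq L$. Angluin [Ang80] proved that some recursive learner identifies every member of $\mathcal L$ in the limit from its texts iff tell-tales for the $L_i$ can be enumerated uniformly in $i$.

When we describe a learner, $S$ and $n$ denote the content and the length of its current input. Most of our learners select the least candidate $k\le n$ that passes some test, and output a grammar depending only on $k$. If none passes, they output $0$. Suppose that, on a given text, the outcome of the test is eventually constant for each candidate, and is eventually positive for some candidate. Then the learner converges on the least such candidate.

**Lemma 1** [BB75] *Suppose a property holds for almost all initial segments of every text for $C$. Then, for some $\sigma$ in $C$, it holds for all extensions of $\sigma$ in $C$. In particular, a learner that converges on every text for $C$ has a stabilizing sequence on $C$.*

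PROOF. Otherwise, alternately pass to an extension in $C$ without the property and append the next entry of a fixed text for $C$. The resulting text contradicts the assumption. For the last claim use the property of not being a point of mind change. ∎

We also need the following classical results.

**Lemma 2**

*(a) ([GS53]; [Mos80, Section 6E]) Consider a game whose moves are numbers and whose legal positions form a recursive tree. Suppose Player II always has a legal move, and wins exactly when Player I is left without one. Then either I has a strategy for playing forever, or II has a hyperarithmetical winning strategy.*

*(b) ([JM69]; [Sac90, Chapter II]) Every hyperarithmetical set is recursive in a function that is the only infinite path of some recursive tree of finite sequences of numbers.*

*(c) [Mar66] $X$ is high iff some $X$-recursive function exceeds each recursive function almost everywhere.*

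*(d) [Blu67] For each recursive $h$ there is a recursive $\{0,1\}$-valued function all of whose programs $p$ satisfy $\Phi_p(x)>h(x)$ for almost all $x$.*

## 3 Learning Sublanguages: Definitions and Basic Facts

It is convenient to state the twelve criteria of [JK08] in a common form.

**Definition 3** Let $\mathbf I$ be one of these criteria.

(a) For **All**, the *inputs* are all sublanguages. For **Inf**, they are the infinite sublanguages. In the model **WSub** every member of $\mathcal L$, finite or not, is also an input.

(b) A set $H\supseteq C$ is an *answer* for the input $C$ if the following holds.

- For **Sub**: $H\subseteq\mathrm{cl}(C)$.
- For **WSub**: $H$ is a sublanguage, and $H=C$ if $C\in\mathcal L$.
- For **MWSub**: $H$ is contained in a minimal element of $\{L\in\mathcal L\mid C\subseteq L\}$.

For **Res** we require in addition that $H\in\mathcal L$.

(c) $\mathbf M$ $\mathbf I$-*identifies* $\mathcal L$ if, on every text for an input $C$, it converges to a grammar for an answer for $C$.

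**Definition 4** [JK08] $\mathbf M$ **AllSubBc**-*identifies* $\mathcal L$ if, for every $L\in\mathcal L$, every $C\subseteq L$ and every text $T$ for $C$, we have $C\subseteq W_{\mathbf M(T[n])}\subseteq L$ for almost all $n$. For **InfSubBc** this is required only when $C$ is infinite.

We write $\mathcal L\in\mathbf I[X]$ if an $X$-recursive learner $\mathbf I$-identifies $\mathcal L$. We write $\mathcal L\in\mathbf I$ if a recursive learner does, and $\mathcal L\in\mathbf I[*]$ if any learner does.

In all models, the only answer for an input $C\in\mathcal L$ is $C$. In **Sub** this extends to inputs $C\in\mathcal L^\cap$. If $\sigma$ is stabilizing on an input $C$ for a successful **Ex**-learner $\mathbf M$, then $W_{\mathbf M(\sigma)}$ is an answer for $C$. Under an **All** criterion it is also an answer for $\mathrm{content}(\sigma)$, as the text $\sigma\#^\infty$ shows.

The next lemma is in the spirit of the consistency results of [JKW04] and [JK08, Theorem 17]. It replaces conjectures by decidable sets.

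**Lemma 5** *Suppose a recursive $\mathbf M$ identifies $\mathcal L$ under one of the six **All** criteria of Definition 3. Then there are uniformly recursive sets $H_{i,\sigma}\subseteq W_{\mathbf M(\sigma)}\cap L_i$, for $\sigma$ in $L_i$, such that $C\subseteq H_{i,\sigma}$ whenever $C\subseteq L_i$ and $\sigma$ is stabilizing on $C$.*

PROOF. For $x\in L_i$, find the least $t$ such that $x\in W_{\mathbf M(\sigma),t}$ or $\mathbf M(\sigma x\#^t)\ne\mathbf M(\sigma)$. It exists because $\sigma x\#^\infty$ is a text for a sublanguage containing $x$. Put $x$ into $H_{i,\sigma}$ iff the first alternative holds for this $t$. If $\sigma$ is stabilizing on $C$ and $x\in C$, the second alternative never holds. ∎

## 4 Characterizations by Chains and Tell-Tales

We begin with the model **Sub**.

**Definition 6** An *elastic chain* is an infinite sequence $x_0,x_1,\ldots$ of elements of a single member of $\mathcal L$ such that $x_n\notin\mathrm{cl}(\{x_m\mid m<n\})$ for all $n$.

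$\mathcal L$ has no elastic chain iff
$$\text{every sublanguage } C \text{ has a finite subset } E \text{ with } C\subseteq\mathrm{cl}(E).\tag{1}$$
Indeed, the range of an elastic chain violates (1). Conversely, inside a set violating (1) an elastic chain can be chosen one element at a time.

**Theorem 7**

*(a) $\mathcal L\in\mathbf{AllSubBc}$ iff $\mathcal L\in\mathbf{AllSubBc}[*]$ iff $\mathcal L$ has no elastic chain.*

*(b) $\mathcal L\in\mathbf{ResAllSubEx}$ iff $\mathcal L\in\mathbf{ResAllSubEx}[*]$ iff $\mathcal L$ has no elastic chain and $\mathcal L^\cap=\mathcal L$.*

*(c) $\mathcal L\in\mathbf{AllSubEx}$ iff $\mathcal L$ has no elastic chain and $\mathcal L^\cap$ is contained in an indexed family.*

*(d) $\mathcal L\in\mathbf{AllSubEx}[*]$ iff $\mathcal L$ has no elastic chain and every member of $\mathcal L^\cap$ is r.e. In that case $\mathcal L\in\mathbf{AllSubEx}[X]$ for every high $X$.*

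PROOF. ($\Longrightarrow$) In each part, a successful learner $\mathbf M$ is an **AllSubBc**-learner. Let $C$ be a sublanguage. By Lemma 1 there is a $\sigma$ in $C$ with $C\subseteq W_{\mathbf M(\tau)}$ for all its extensions $\tau$ in $C$. If $\mathrm{content}(\sigma)\subseteq K\in\mathcal L$, then $W_{\mathbf M(\sigma\#^t)}\subseteq K$ for some $t$, and so $C\subseteq K$. This proves (1).

The only answer for $C\in\mathcal L^\cap$ is $C$ itself. Hence $C\in\mathcal L$ in (b), and $C$ is r.e. in (d). In (c), Lemma 5 gives $C=H_{i,\sigma}$, where $C\subseteq L_i$ and $\sigma$ is stabilizing on $C$.

($\Longleftarrow$) For (a), conjecture $\bigcap\{L_j\mid j\le n,\ S\subseteq L_j\}$, the empty intersection being $N$. On a text for $C$, this set contains $C$ as soon as $S$ contains the set $E$ from (1). If $C\subseteq L_j$, it is contained in $L_j$ as soon as $n\ge j$.

For (c), let $(H_k)$ be an indexed family containing $\mathcal L^\cap$. A pair $(E,k)$ with $E$ finite passes the test if $E\subseteq S\subseteq H_k$ and there are no $j,x\le n$ with $E\subseteq L_j$ and $x\in H_k-L_j$. Conjecture $H_k$ for the least pair that passes. On a text for $C$ the learner converges on the least pair with
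$$E\subseteq C\subseteq H_k\subseteq\mathrm{cl}(E).$$
Such a pair exists by (1), and $H_k$ is an answer because $\mathrm{cl}(E)\subseteq\mathrm{cl}(C)$. For (b), use the same learner with $H_k=L_k$.

For (d), note that the relation "the finite set $E$ is a sublanguage and $W_e=\mathrm{cl}(E)$" is recursive in $\emptyset''$. For high $X$ it is therefore the limit of an $X$-recursive approximation. Let $(E,e)$ pass if the $n$-th approximation accepts it, $E\subseteq S$, and every $L_j\supseteq E$ with $j\le n$ contains $S$. Output $e$ for the least pair that passes. The learner converges on a pair with $E\subseteq C\subseteq\mathrm{cl}(E)=W_e$, which exists by (1). ∎

Conditions (b) and (d) of [JK08, Theorem 19] together say that $\mathcal L^\cap=\mathcal L$ and that (1) holds. So they imply the other two conditions of that theorem.

For **MWSub**, Angluin's tell-tales must account for all sublanguages, and one language may have to be listed with many tell-tales.

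**Theorem 8**

*(a) $\mathcal L\in\mathbf{AllMWSubEx}$ iff there are uniformly recursive sets $H_k$ and uniformly r.e. finite sets $E_k$ such that*

- *each $E_k$ is a tell-tale for some member of $\mathcal L$ containing $H_k$, and*
- *each sublanguage $C$ satisfies $E_k\subseteq C\subseteq H_k$ for some $k$.*

*(b) $\mathcal L\in\mathbf{ResAllMWSubEx}$ iff the same holds with $H_k=L_{h(k)}$ for a recursive $h$.*

*(c) For either criterion $\mathbf I$, we have $\mathcal L\in\mathbf I[*]$ iff every sublanguage $C$ contains a tell-tale for some member of $\mathcal L$ containing $C$. In that case $\mathcal L\in\mathbf I[X]$ for every high $X$.*

PROOF. ($\Longleftarrow$) If $E\subseteq C\subseteq L$ and $E$ is a tell-tale for $L$, then $L$ is minimal among the members containing $C$. In (a) and (b), let $k$ pass if $S\subseteq H_k$ and the part of $E_k$ enumerated in $n$ steps lies in $S$. Conjecture $H_k$ for the least such $k$. The learner converges on the least $k$ with $E_k\subseteq C\subseteq H_k$, and this $H_k$ is an answer.

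In (c), the relation "$E$ is a tell-tale for $L_j$" is $\Pi^0_2$, so for high $X$ it has an $X$-recursive approximation. Conjecture $L_j$ for the least currently accepted pair $(E,j)$ with $E\subseteq S\subseteq L_j$. This learner meets both criteria.

($\Longrightarrow$) Let $\mathbf M$ be a successful learner. If $\mathbf M(\sigma\#^t)=\mathbf M(\sigma)$ for all $t$, then the language conjectured on $\sigma$ is an answer for $\mathrm{content}(\sigma)$. That is, it lies in a member for which $\mathrm{content}(\sigma)$ is a tell-tale. Applying this to a stabilizing sequence on $C$ proves (c).

Now let $\mathbf M$ be recursive. It identifies the members of $\mathcal L$, so Angluin's theorem provides uniformly r.e. tell-tales $D_i$ for the $L_i$.

For (a), let $k$ range over the pairs $(i,\sigma)$ with $\sigma$ in $L_i$, and take $H_{i,\sigma}$ from Lemma 5. Enumerate $\mathrm{content}(\sigma)$ into $E_{i,\sigma}$. If some $t$ with $\mathbf M(\sigma\#^t)\neq\mathbf M(\sigma)$ is found, enumerate $D_i$ as well. In that case $E_{i,\sigma}$ is a tell-tale for $L_i\supseteq H_{i,\sigma}$. Otherwise the observation above gives the first requirement. If $\sigma$ is stabilizing on $C\subseteq L_i$, then $E_{i,\sigma}=\mathrm{content}(\sigma)\subseteq C\subseteq H_{i,\sigma}$, which gives the second.

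For (b), Theorem 20 of [JK08] says that a recursive **ResAllMWSubEx**- or **ResAllWSubEx**-learner can be chosen to output indices in $(L_i)$. Choose $\mathbf M$ so. Let $k$ range over the $\sigma$ that are in $L_{\mathbf M(\sigma)}$, and put $h(\sigma)=\mathbf M(\sigma)$. Define $E_\sigma$ as before, with $i=\mathbf M(\sigma)$. The same verification applies. ∎

## 5 Characterizations by Rankings

For the other eight criteria we arrange the finite sets in a transfinite order of priority.

**Definition 9** A *ranking* assigns to each $i$ a well-ordering $\prec_i$ of a set $A_i\subseteq N$, and finite sets $F_{i,a}$ for $a\in A_i$, at least one of which is empty. For any set $C$, let $a_i(C)$ be the $\prec_i$-least $a$ with $F_{i,a}\subseteq C$. The ranking is $X$-*recursive* if $A_i$, $\prec_i$ and the codes of the $F_{i,a}$ are $X$-recursive uniformly in $i$.

**Theorem 10** *Let $\mathbf I$ be any of the twelve criteria of Definition 3.*

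*(a) $\mathcal L\in\mathbf I[X]$ iff there are an $X$-recursive ranking and an $X$-recursive function $e$ such that*
$$W_{e(i,a_i(C))}\text{ is an answer for }C,\quad\text{for all } i \text{ and all inputs } C\subseteq L_i.\tag{2}$$

*(b) $\mathcal L\in\mathbf I[*]$ iff the following holds for every $i$ and every nonempty class $\mathcal P$ of inputs contained in $L_i$: there is a finite $F$ such that $\{C\in\mathcal P\mid F\subseteq C\}$ is nonempty and its members have a common r.e. answer.*

PROOF. (a) ($\Longleftarrow$) Find the least $i\le n$ with $S\subseteq L_i$. Among the $a\le n$ in $A_i$ with $F_{i,a}\subseteq S$, find the $\prec_i$-least, and output $e(i,a)$. On a text for any sublanguage $C$, the number $i$ converges to the least index with $C\subseteq L_i$. Then $a$ converges to $a_i(C)$.

($\Longrightarrow$) Let $\mathbf M$ be a successful $X$-recursive learner. We first arrange that it converges on every text for a sublanguage. For **All** it already does. For **Inf**, change its output on $\sigma$ to a canonical grammar for $\mathrm{content}(\sigma)$ whenever $\mathbf M$ takes two different values on initial segments of $\sigma$ having the same content as $\sigma$.

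On a text for an infinite input this changes only finitely many outputs, since a new datum arrives after the last mind change. On a text for a finite set $C$, the new learner converges either to the limit of the old one or to a grammar for $C$. Finite inputs occur only in **WSub**, where they are members of $\mathcal L$, so both outcomes are correct for them.

Let $A_i$ consist of the empty sequence and all nonempty $\sigma$ in $L_i$ with $\mathbf M(\sigma)\ne\mathbf M(\sigma[|\sigma|-1])$. Represent $\sigma\in A_i$ by the tuple of its initial segments that belong to $A_i$, in order of length. Together with the empty tuple, these tuples form a tree. The tree has no infinite path, because $\mathbf M$ converges on every text in $L_i$. Its Kleene–Brouwer order therefore induces a uniformly $X$-recursive well-ordering $\prec_i$ of $A_i$ in which proper extensions come earlier.

Put $F_{i,\sigma}=\mathrm{content}(\sigma)$ and $e(i,\sigma)=\mathbf M(\sigma)$. For an input $C\subseteq L_i$, no proper extension of $a_i(C)$ in $C$ belongs to $A_i$. So $a_i(C)$ is stabilizing on $C$, and (2) follows.

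(b) Suppose (2) holds. Given $\mathcal P$, take the $\prec_i$-least $a$ such that some member of $\mathcal P$ contains $F_{i,a}$. All such members $C$ have $a_i(C)=a$, and hence a common r.e. answer.

Conversely, fix $i$ and choose finite sets $F_\alpha$ by transfinite recursion. As long as some input $C\subseteq L_i$ contains no $F_\beta$ with $\beta<\alpha$, apply the condition to the class of all such inputs. This gives $F_\alpha$ and a grammar for a common answer. The $F_\alpha$ are distinct, so the recursion stops at a countable ordinal. Append $\emptyset$ with an arbitrary grammar. The resulting ranking satisfies (2), and (a) applies with a suitable oracle. ∎

For **WSub** we can give conditions that mention only the members of $\mathcal L$. Call $\mathcal L$ *locally scattered* if, for every $i$ and every nonempty $\mathcal P\subseteq\{L\in\mathcal L\mid L\subseteq L_i\}$, some finite set is contained in exactly one member of $\mathcal P$.

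**Theorem 11**

*(a) For each of the four **WSub** criteria $\mathbf I$, we have $\mathcal L\in\mathbf I[*]$ iff $\mathcal L$ is locally scattered.*

*(b) $\mathcal L\in\mathbf{AllWSubEx}$ iff there are a recursive ranking and uniformly recursive sets $H_{i,a}$ such that $H_{i,a_i(L)}=L$ whenever $L\in\mathcal L$ and $L\subseteq L_i$.*

*(c) $\mathcal L\in\mathbf{ResAllWSubEx}$ iff the same holds with $H_{i,a}=L_{h(i,a)}$ for a recursive $h$.*

PROOF. (a) Distinct members of $\mathcal L$ are inputs with no common answer. So Theorem 10(b) gives necessity.

For sufficiency we verify the condition of Theorem 10(b), with answers from $\mathcal L$. If $\mathcal P\cap\mathcal L=\emptyset$, take $F=\emptyset$ and the answer $L_i$. Otherwise some finite $F$ lies in exactly one $K\in\mathcal P\cap\mathcal L$. If every member of $\mathcal P$ containing $F$ is a subset of $K$, then $K$ is a common answer. If not, some member of $\mathcal P$ contains $F\cup\{x\}$ with $x\notin K$. No member of $\mathcal P\cap\mathcal L$ contains this set, so it works with the answer $L_i$.

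(b), (c) For necessity use the ranking built in the proof of Theorem 10(a). In (b) take the sets of Lemma 5. In (c) take $h(i,\sigma)=\mathbf M(\sigma)$, where $\mathbf M$ outputs indices in $(L_i)$, again by [JK08, Theorem 20].

For sufficiency, compute $i$ and $a$ as in the proof of Theorem 10(a). If $S\not\subseteq H_{i,a}$, conjecture $L_i$. Otherwise conjecture $H_{i,a}\cap L_i$ in (b), and $H_{i,a}$ in (c). On a text for a sublanguage $C$, the learner converges to a sublanguage containing $C$. This limit equals $C$ if $C\in\mathcal L$, and in (c) it always belongs to $\mathcal L$. ∎

## 6 Learning from Infinite Sublanguages

When only infinite inputs matter, elastic chains give way to trees.

**Definition 12** An *elastic tree* is a family of elements $x_v$ of a single member of $\mathcal L$, indexed by the nonempty binary strings $v$, with the following properties.

(a) $x_v\ne x_w$ whenever $v$ is a proper prefix of $w$.

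(b) For every binary string $u$, some $K\in\mathcal L$ contains $x_v$ for all nonempty prefixes $v$ of $u0^\infty$, and contains none of the $x_{u0^m1}$, $m\in N$.

The corresponding positive notion specifies how much evidence is needed before a language is trusted.

**Definition 13** Let $\mathcal G$ be a set of pairs $(F,j)$ with $F$ a finite subset of $L_j$. A set $C$ *confirms* $j$ if $(F,j)\in\mathcal G$ for some $F\subseteq C$. $\mathcal G$ is a *confirmation system* if every infinite sublanguage $C$ satisfies the following.

(C1) $C$ confirms every $j$ with $C\subseteq L_j$.

(C2) There is a finite $E\subseteq C$ such that $C\subseteq L_j$ whenever $E\subseteq L_j$ and $C$ confirms $j$.

**Theorem 14**

*(a) $\mathcal L\in\mathbf{InfSubBc}[X]$ iff $\mathcal L$ has a confirmation system that is r.e. in $X\oplus\emptyset'$. In particular, $\mathcal L\in\mathbf{InfSubBc}$ iff $\mathcal L$ has a $\Sigma^0_2$ confirmation system.*

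*(b) $\mathcal L\in\mathbf{InfSubBc}[*]$ iff $\mathcal L$ has no elastic tree iff $\mathcal L$ has a hyperarithmetical confirmation system.*

PROOF. (a) ($\Longrightarrow$) Let $\mathbf M$ be a successful $X$-recursive learner. For finite $F\subseteq L_j$, put $(F,j)$ into $\mathcal G$ iff, for every $\sigma$ in $L_j$ with code at most $j$, there is a $\tau$ in $F$ with $W_{\mathbf M(\sigma\tau)}\subseteq L_j$. The relation $W_p\subseteq L_j$ is $\Pi^0_1$, so $\mathcal G$ is r.e. in $X\oplus\emptyset'$.

Let $C\subseteq L_j$ be infinite. Each of the finitely many relevant $\sigma$, followed by a text for $C$, is a text for an infinite subset of $L_j$. So it has a suitable $\tau$ in $C$. The union of the contents of these $\tau$ witnesses (C1).

For (C2), use Lemma 1 to choose $\sigma$ in $C$ with $C\subseteq W_{\mathbf M(\sigma\tau)}$ for all $\tau$ in $C$. Let $E$ consist of $\mathrm{content}(\sigma)$ and one element of each nonempty $C-L_j$ with $j$ below the code of $\sigma$. Suppose $E\subseteq L_j$ and $C$ confirms $j$. If $j$ is below that code, then $C\subseteq L_j$ by the choice of $E$. Otherwise $C\subseteq W_{\mathbf M(\sigma\tau)}\subseteq L_j$ for some $\tau$ in $C$.

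($\Longleftarrow$) Let $(\emptyset'_s)$ be a recursive enumeration of $\emptyset'$. The learner runs the enumeration of $\mathcal G$ for $n$ steps with oracle $X\oplus\emptyset'_n$. For $s\ge n$, let $J_s$ be the set of $j$ such that

- $S\subseteq L_j$, and
- some $(F,j)$ with $F\subseteq S$ was enumerated in this run by a computation none of whose negative answers about $\emptyset'$ is contradicted by $\emptyset'_s$.

The finite sets $J_s$ decrease to a set $J$. Given the finite record of the run, they can be computed without $X$. So the learner can output an ordinary grammar for
$$\bigcup_{s\ge n}\ \bigcap_{j\in J_s}L_j=\bigcap_{j\in J}L_j .$$
On a text for an infinite sublanguage $C$, every $j\in J$ is truly confirmed by $C$. By (C2), the conjecture contains $C$ once $E\subseteq S$. By (C1), each $j$ with $C\subseteq L_j$ belongs to $J$ for all large $n$.

(b) By (a), the third condition implies the first.

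Suppose that $\mathbf M$ is successful and that $(x_v)$ is an elastic tree. Let $\sigma_u$ list, in order, the $x_v$ for the nonempty prefixes $v$ of $u$. Given $u$, take $K$ as in Definition 12(b). The text $\bigcup_m\sigma_{u0^m}$ has infinite content inside $K$. Hence for some $m$ the conjecture on $\sigma_{u0^m}$ lies in $K$, and so omits $x_{u0^m1}$. Replace $u$ by $u0^m1$ and repeat. We obtain a text for an infinite sublanguage on which infinitely many conjectures omit a datum, a contradiction. So the first condition implies the second.

It remains to build a hyperarithmetical confirmation system when there is no elastic tree. Consider the following game. Player I names an index $i$, and play then proceeds in rounds. At the start of a round, I names a $j$ such that $L_j$ contains all data played so far. Then II announces bits, one at a time.

- After a $0$, I must play a datum from $L_i\cap L_j$ that has not been played before.
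- After a $1$, I must play a datum from $L_i-L_j$, and the next round starts.

Suppose I has a strategy for playing forever. Let $x_v$ be the datum it plays in reply to the bit string $v$. These data form an elastic tree, where the set $K$ for $u$ is the $L_j$ in force when II is about to announce the bit following $u$. This is excluded. By Lemma 2(a), II therefore has a hyperarithmetical winning strategy $\Sigma$.

Call a position an *opening* if it is consistent with $\Sigma$ and a round is about to start. For an opening $p$, let $i_p$ be its first move and $F_p$ its set of data. Say that a finite set $F$ *closes* $(p,j)$ if, from $p$, Player I can name $j$ and then legally answer each $0$ with an element of $F$ until $\Sigma$ announces $1$.

For finite $F\subseteq L_j$, put $(F,j)$ into $\mathcal G$ iff, for every opening $p$ with code at most $j$ and $F_p\subseteq L_j$,
$$F\not\subseteq L_{i_p}\quad\text{or}\quad F\text{ closes }(p,j).\tag{3}$$
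Then $\mathcal G$ is recursive in $\Sigma$. Note that (3) is preserved when $F$ grows.

For (C1), let $C\subseteq L_j$ be infinite, and let $p$ be one of the finitely many relevant openings. If $C\not\subseteq L_{i_p}$, a one-element subset of $C$ satisfies (3). Otherwise I can answer zeros forever with new elements of $C$. Since $\Sigma$ is winning, it eventually announces $1$, so a finite subset of $C$ closes $(p,j)$. The union of these finite sets shows that $C$ confirms $j$.

For (C2), let $C\subseteq L_i$. Consider the openings $p$ with $i_p=i$ and $F_p\subseteq C$; the position after the first move is one of them. No infinite play follows $\Sigma$, so we can choose such a $p$ that is not properly extended by another. Let $E$ consist of $F_p$ and one element of each nonempty $C-L_j$ with $j$ below the code of $p$.

Suppose $E\subseteq L_j$, $C$ confirms $j$, and $x\in C-L_j$. Then $j$ is at least the code of $p$. By (3), a finite subset of $C$ closes $(p,j)$. Player I can answer the final $1$ with $x$. This reaches an opening that properly extends $p$ and has all its data in $C$, contrary to the choice of $p$. ∎

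The equivalence of learnability with the absence of elastic trees holds for every countable family in the model of [KW25]. Indeed, the game is determined whether or not its rules are recursive. Given a confirmation system, one conjectures the finite intersection of those $L_j\supseteq S$, $j\le n$, for which $S$ confirms $j$. The argument against elastic trees allows arbitrary sets as conjectures.

It is tempting to replace "$C$ confirms $j$" in (C2) by "$C\cap L_j$ is infinite". The next example shows that the resulting condition is too weak.

**Proposition 15** *There is an indexed family $\mathcal L\notin\mathbf{InfSubBc}[*]$ of infinite languages with the following property. Every infinite sublanguage $C$ has a subset $E$ with at most two elements such that $C\subseteq L$ whenever $E\subseteq L\in\mathcal L$ and $C\cap L$ is infinite.*

PROOF. Let $\mathcal L$ consist of $U=\{0,1\}^*$ and, for each string $u$, the set of prefixes of $u0^\infty$. Setting $x_v=v$ gives an elastic tree. If $C$ contains two incomparable strings, let them form $E$; only $U$ contains both. Otherwise $C$ is a chain. Every member with infinitely many elements of $C$ then contains $C$, so $E=\emptyset$ works. ∎

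In this example, for every infinite $C$, each member of $\{L\cap C\mid L\in\mathcal L,\ L\cap C\text{ infinite}\}$ has a tell-tale in that class. Thus Angluin's condition on these classes of traces does not imply identifiability from partial enumeration, and a topological criterion such as that of [KW25] cannot be correct under any reading that amounts to this condition.

For syntactic convergence, one more condition is needed.

**Theorem 16** *$\mathcal L\in\mathbf{InfSubEx}[*]$ iff $\mathcal L$ has no elastic tree and every infinite member of $\mathcal L^\cap$ is r.e. Moreover, $\mathcal L\in\mathbf{ResInfSubEx}[*]$ iff $\mathcal L$ has no elastic tree and every infinite member of $\mathcal L^\cap$ belongs to $\mathcal L$.*

PROOF. Necessity follows from Theorem 14(b) and the fact that an infinite member of $\mathcal L^\cap$ is its own only answer.

For sufficiency, fix a confirmation system. Enumerate the countably many pairs $(E,H)$ with $E$ finite and $H\in\mathcal L^\cap$ infinite. Let a pair pass if $E\subseteq S\subseteq H$, and $H\subseteq L_j$ for every $j$ such that $E\subseteq L_j$ and $S$ confirms $j$. Conjecture $H$ for the least pair that passes.

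On a text for an infinite sublanguage $C$, each test is eventually constant. By (C2), some pair $(E,\mathrm{cl}(C))$ passes in the limit. By (C1), any pair that passes in the limit satisfies $C\subseteq H\subseteq\mathrm{cl}(C)$. ∎

## 7 Computability Constraints

We now ask how much computational power is needed to learn whenever the structural conditions above are met.

**Definition 17** An oracle $X$ is *sufficient* for $\mathbf I$ if every indexed family in $\mathbf I[*]$ belongs to $\mathbf I[X]$.

By Theorem 7, every oracle is sufficient for **ResAllSubEx** and for **AllSubBc**. Three other criteria require highness.

**Theorem 18** *Let $\mathbf I$ be **AllSubEx**, **AllMWSubEx** or **ResAllMWSubEx**. Then $X$ is sufficient for $\mathbf I$ iff $X$ is high.*

PROOF. High oracles are sufficient by Theorems 7(d) and 8(c). For the converse we use two families.

*The two **MWSub** criteria.* Let $P(e,m)$ say that $m$ is least with $W_{e,m}=W_e$. Write $P(e,m)\Leftrightarrow(\forall t)R(e,m,t)$ with $R$ recursive. Let $\mathcal L$ consist of the sets
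$$U_e=\{\langle e,0,x\rangle\mid x\in N\},\qquad K_{e,m}=\{\langle e,0,x\rangle\mid x\le m\}\cup\{\langle e,m+1,t\rangle\mid\neg R(e,m,t)\}.$$
At most one member is a proper subset of $U_e$, namely $K_{e,m}$ when $P(e,m)$ holds.

We check the condition of Theorem 8(c). If a sublanguage $C$ contains some $\langle e,m+1,t\rangle$, then only one member contains that element, and it forms a tell-tale. Otherwise $C\subseteq U_e$ for some $e$. If $W_e$ is infinite, $\emptyset$ is a tell-tale for $U_e$. If $P(e,m)$ and $C\subseteq K_{e,m}$, then $\emptyset$ is a tell-tale for $K_{e,m}$. If $P(e,m)$ and $C\not\subseteq K_{e,m}$, any element of $C-K_{e,m}$ forms a tell-tale for $U_e$. Thus $\mathcal L\in\mathbf I[*]$.

Let $\mathbf M$ be a successful $X$-recursive learner. Given $e$, use $X'$ to find a stabilizing sequence $\sigma$ on $U_e$, and a bound $b$ on the third components of its data. If $P(e,m)$ held with $m\ge b$, then $\sigma$ would be stabilizing on both $U_e$ and $K_{e,m}$, which is impossible. So $W_e$ is finite iff $P(e,m)$ holds for some $m<b$, and $X'$ can decide this. Since $\{e\mid W_e\text{ finite}\}$ is $\Sigma^0_2$-complete, $X$ is high.

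*The criterion **AllSubEx**.* Obtain $V_{e,s}$ from $\{\langle e,x,b\rangle\mid x\in N,\ b\le1\}$ by deleting the triples for which $x<s$, $\Phi_e(y)<s$ for all $y\le x$, and $b\neq\min(\varphi_e(x),1)$. Let $\mathcal L=\{V_{e,s}\mid e,s\in N\}$ and $V_e=\bigcap_sV_{e,s}$.

If $\varphi_e$ is total, then $V_e=\{\langle e,x,\min(\varphi_e(x),1)\rangle\mid x\in N\}$. Otherwise $V_e=V_{e,s}$ for some $s$. The class $\mathcal L^\cap$ consists of $\emptyset$, the $V_{e,s}$ and the $V_e$, so its members are recursive. It has no infinite strictly increasing sequence, because the $V_{e,s}$ decrease with $s$ and are disjoint for different $e$. Hence there is no elastic chain, and $\mathcal L\in\mathbf{AllSubEx}[*]$ by Theorem 7(d).

Let $\mathbf M$ be a successful $X$-recursive learner. For $\sigma$ in $V_{e,0}$, let $p(e,\sigma)$ be a program that, on input $x$, returns the first $b\le1$ it finds with $\langle e,x,b\rangle\in W_{\mathbf M(\sigma)}$. Given $x$, search in parallel for the following two events:

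(i) $\varphi_{p(e,\sigma)}(x)$ halts;

(ii) for both $b=0$ and $b=1$ there is a $t$ with $\mathbf M(\sigma\langle e,x,b\rangle\#^t)\ne\mathbf M(\sigma)$.

If (ii) fails for $b$, then $\langle e,x,b\rangle\in W_{\mathbf M(\sigma)}$, so (i) occurs. Let $d(e,\sigma,x)$ be $\Phi_{p(e,\sigma)}(x)$ if (i) is found first, and $0$ otherwise.

Given a recursive $h$, choose $\varphi_e$ by Lemma 2(d), and let $\sigma$ be stabilizing on $V_e$. Then $W_{\mathbf M(\sigma)}=V_e$, so $p(e,\sigma)$ computes $\varphi_e$. Event (ii) never occurs, because it fails for $b=\varphi_e(x)$. Hence $d(e,\sigma,x)>h(x)$ for almost all $x$. The maximum of $d(e,\sigma,x)$ over the pairs $(e,\sigma)$ with code at most $x$ is thus an $X$-recursive function of $x$ that exceeds every recursive function almost everywhere. By Lemma 2(c), $X$ is high. ∎

For the remaining criteria we first prove an upper bound.

**Lemma 19** *Let $\mathbf I$ be one of the criteria of Definition 3. If $\mathcal L\in\mathbf I[*]$, then $\mathcal L\in\mathbf I[Y]$ for some hyperarithmetical $Y$.*

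PROOF. For finite $F$, the statement
$$F\subseteq C\subseteq L_i,\quad C\text{ is an input},\quad W_e\text{ is not an answer for }C\tag{4}$$
is arithmetical in $C$. By Kleene's normal form for $\Sigma^1_1$ relations, there are uniformly recursive trees $Q_{i,e,F}$ on $\{0,1\}\times N$ whose infinite paths have, as first coordinates, exactly the characteristic functions of the sets $C$ satisfying (4).

Consider the following game. Player I names $i$, and a finite set $F$ is initialized to $\emptyset$. In each round, II names a grammar $e$, and I then builds a node of $Q_{i,e,F}$ one entry at a time. After each entry II may end the round. If II does so, all numbers that the node declares to be in $C$ are added to $F$, and a new round begins.

Take a ranking and a function satisfying (2). Let II name $e(i,a_i(F))$, and end a round as soon as doing so would lower $a_i(F)$. Then there are only finitely many rounds. An infinite last round would produce a set $C$ satisfying (4) with $a_i(C)=a_i(F)$, contrary to (2). So II wins, and by Lemma 2(a) has a hyperarithmetical winning strategy $\Sigma$.

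The positions consistent with $\Sigma$ form a tree without infinite paths. Let $A_i$ consist of those that begin with $i$ and in which II has just named a grammar. Order $A_i$ by the Kleene–Brouwer order. For $a\in A_i$, let $F_{i,a}$ be the current finite set and $e(i,a)$ the grammar just named. This defines a new, $\Sigma$-recursive ranking and function.

Suppose (2) fails for them at an input $C\subseteq L_i$, and let $a=a_i(C)$. From position $a$, Player I can follow an infinite path whose first coordinate describes $C$. Since $\Sigma$ is winning, it must end that round. This leads to a position $b\prec_i a$ with $F_{i,b}\subseteq C$, a contradiction. So (2) holds, and Theorem 10(a) applies. ∎

This bound cannot be lowered for any of the remaining criteria.

**Theorem 20**

*(a) Let $\mathbf I$ be **AllWSubEx**, **ResAllWSubEx**, or one of the six **Inf** criteria of Definition 3. Then $X$ is sufficient for $\mathbf I$ iff every hyperarithmetical set is recursive in $X$.*

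*(b) $X$ is sufficient for **InfSubBc** iff every hyperarithmetical set is recursive in $X\oplus\emptyset'$.*

PROOF. Sufficiency follows from Lemma 19 and Theorem 14.

For necessity, let $Q$ be a recursive tree with exactly one infinite path $f$. By Lemma 2(b), it is enough to find an indexed family that is $f$-recursively learnable under all nine criteria, and whose learnability with oracle $X$ implies $f\le_TX$ in (a) and $f\le_TX\oplus\emptyset'$ in (b).

For a finite sequence $s$ of length $m$, let $\hat s=0^{s(0)}1\cdots0^{s(m-1)}1$, and let $B_s$ be the set of prefixes of $\hat s0^\infty$. Every binary string has a unique representation $\hat s0^k$. Let $G$ be the set of prefixes of $0^{f(0)}10^{f(1)}1\cdots$. With $U=\{0,1\}^*$, put
$$\mathcal L=\{U\}\cup\{B_s\mid s\in Q\}.$$
Note that $G$ is an infinite sublanguage contained in no $B_s$.

An $f$-recursive learner works as follows. If $S$ is a nonempty chain whose longest element $\hat s0^k$ satisfies $s\in Q$ and $\hat s0^k\notin G$, it conjectures $B_s$. Otherwise it conjectures $U$. On a text for a finite set it converges to a member containing that set. We claim that on a text for an infinite $C$ it converges to $\mathrm{cl}(C)\in\mathcal L$.

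This is clear if $C$ is not a chain or if $C\subseteq G$. Otherwise $C$ determines an infinite binary sequence that leaves $G$. If this sequence is $\hat s0^\infty$, the limit is $B_s$ when $s\in Q$ and $U$ when $s\notin Q$. If it has infinitely many ones, it codes a function other than $f$. That function leaves $Q$, so the limit is $U$. This proves the claim, and shows that the learner meets all nine criteria.

Now suppose that $\mathcal L$ is learnable with oracle $X$. Let $Z=X$ in (a), and $Z=X\oplus\emptyset'$ in (b). We find a $Z$-recursive $r:Q\to N$ with
$$f(m)<r(f[m])\quad\text{for almost all }m.\tag{5}$$

In (a), the learner converges to some grammar $e$ with $G\subseteq W_e$ on the text that lists $G$ by length. For $s\in Q$, it converges to a grammar for $B_s$, hence not to $e$, on the text that lists $B_s$ by length. Let $r(s)$ be the least $k$ such that its conjecture after the prefixes of $\hat s0^k$ differs from $e$. If $s=f[m]$ and $k\le f(m)$, these prefixes form an initial segment of the text for $G$, of length greater than $m$. For large $m$ the conjecture there is $e$. This gives (5).

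In (b), Theorem 14(a) provides a confirmation system r.e. in $Z$. Let $j(s)$ be an index of $B_s$, computed from $s\in Q$. By (C1), we can find $Z$-recursively a number $r(s)$ such that the set of prefixes of $\hat s0^{r(s)}$ confirms $j(s)$. Take $E\subseteq G$ as in (C2). For large $m$ we have $E\subseteq B_{f[m]}$ and $G\not\subseteq B_{f[m]}$, so $G$ does not confirm $j(f[m])$. This again gives (5).

Finally, fix $m_0$ such that the inequality in (5) holds for all $m\ge m_0$. Consider the $s\in Q$ that are comparable with $f[m_0]$ and satisfy $s(m)<r(s[m])$ for $m_0\le m<|s|$. They form a $Z$-recursive tree with a $Z$-recursive bound on the successors of each node, and $f$ is its only infinite path. By König's lemma, for each $m$ there is a level at which all nodes agree on their first $m$ entries. Searching for such a level computes $f[m]$. Hence $f\le_TZ$. ∎

## 8 Conclusion

We have characterized the indexed families learnable under each of the twelve explanatory criteria of [JK08], and under **AllSubBc** and **InfSubBc**. For each of these fourteen criteria we have also determined the oracles that suffice to learn every indexed family that is learnable at all. In the model **Sub**, excusing the learner from finite inputs changes the obstruction from a chain to a tree. After that change, no single hyperarithmetical oracle is sufficient.

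Some questions remain. For the two **InfMWSub** criteria our only characterization is the general one of Theorem 10, and we do not know a forbidden configuration as simple as an elastic tree. We have not treated the other ten behaviourally correct criteria of [JK08], nor uniformly r.e. families.
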